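# A Short Proof of Free Boundary Regularity for Job Switching with Time-Varying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Jeon and Ok reduced a finite-horizon job-switching problem to a parabolic double obstacle problem with time-dependent obstacles. Their main theorem gives a unique strong solution and two locally Lipschitz free boundaries, which are smooth when the switching costs are smooth. We give a short proof of this theorem. As in their work, the costs are positive and $C^{1,1}$, and the cost of moving to the better-paid job satisfies two inequalities involving the wage gap. Their additional condition separating the two boundaries is not needed. After division by the distance between the obstacles, one comparison of the solution with its translates shows that both boundaries are locally Lipschitz. Classical linear estimates give the higher regularity.

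## 1. Introduction

A worker who can change jobs trades income against leisure, and this choice interacts with consumption and investment [16]. Yang and Jeon [18] treated the case of two jobs, a fixed retirement date and constant switching costs. By duality, the switching decision is then governed by the two free boundaries of a parabolic double obstacle problem. Ha, Jeon and Ok [11] let the costs depend on time, so that both obstacles move.

Their main theorem [11, Theorems 5.6–5.8] states that this problem has a unique strong solution, that both free boundaries are locally Lipschitz, and that they are smooth if the costs are. We prove all of these statements for positive $C^{1,1}$ costs satisfying Assumption 2.2 below, which is condition (ii) of [11, Assumption 2.2]. Condition (i) of that assumption is not used.

The difficulty is that the solution need not be monotone in time, in contrast with earlier problems such as [5]. The substitute in [18, 11] is a bound for the time derivative by the space derivative. To obtain it, [11] first estimates the time derivative through a penalized problem on truncated domains. The strip is then cut between the contact sets, and each half is penalized again and treated with two auxiliary functions. Lipschitz continuity follows by approximation with level curves, as in [7]. Smoothness rests on a continuity theorem for the time derivative [3] and on two boundary Harnack inequalities [17, 12].

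Later papers on related models use the results of [12] or a hodograph transformation [8, 9]. The closest is by Ha, Jeon and Kim [10], who treat a single moving obstacle. From a local derivative bound they derive quadratic growth, Lipschitz continuity, $C^{1,\alpha}$ regularity for $\alpha<1/2$, and higher regularity for smoother obstacles. Our comparison with [10] refers to the statements and outline in its main text.

The simplification here is Lemma 3.3. Dividing by the distance between the obstacles turns them into the constants $0$ and $1$. The solution can then be compared with a space-time translate of itself on the whole strip, using a fixed supersolution times a cutoff as the barrier. This single comparison gives monotonicity in space, the Lipschitz continuity of both boundaries, and the boundary value of the time derivative. We do not differentiate a penalized equation, split the domain, or use level curves. The only results we import are textbook facts about linear parabolic equations [13].

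The other ideas are known.

- Using the strict monotonicity of the source to absorb a localization error comes from [18, 11].
- Comparison with translates is the sliding method [2], and cones of monotonicity are a standard route to Lipschitz free boundaries [14].
- Lemma 4.2 is a barrier argument of the classical kind used for supports of solutions [4]. A similar auxiliary function of time appears in [10].
- The final bootstrap is Schaeffer's argument for the Stefan problem [15]. See [1] for its use for American options, and [6] for a probabilistic derivation of the Stefan condition.

Section 2 recalls the model. Section 3 solves the obstacle problem and proves the comparison with translates. Section 4 locates the free boundaries and establishes their regularity, and Theorem 4.6 collects the results. Section 5 comments on the optimal strategies.

## 2. Model

An agent works until time $T$ in one of two jobs. Job $i$ provides income $\varepsilon_i$ and leisure $L_i$, where $\varepsilon:=\varepsilon_0-\varepsilon_1>0$ and $0<L_0<L_1$. Leaving job $i$ at time $t$ costs $\phi_i(t)$. The interest rate is $r>0$, the discount rate is $\beta>0$, and the market price of risk is $\theta\neq0$. Utility is Cobb–Douglas, with consumption weight $\alpha_c\in(0,1)$ and risk aversion $\gamma>0$, $\gamma\ne1$. These preferences enter through the positive constants
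$$
\gamma_1=1-\alpha_c(1-\gamma),\qquad 
\kappa=\frac{\gamma_1}{1-\gamma_1}\Big(L_1^{\frac{\gamma_1-\gamma}{\gamma_1}}-L_0^{\frac{\gamma_1-\gamma}{\gamma_1}}\Big).
$$
The following assumptions hold throughout.

**Assumption 2.1.** The costs $\phi_0,\phi_1$ are positive on $[0,T]$ and belong to $C^{1,1}([0,T])$.

**Assumption 2.2.** We have $\phi_1(0)<\varepsilon(1-e^{-rT})/r$, and $r\phi_1-\phi_1'<\varepsilon$ on $[0,T]$.

Put $\Omega_T=(0,T)\times(0,\infty)$ and
$$
\mathfrak L=\tfrac{\theta^2}{2}y^2\partial_{yy}+(\beta-r)y\partial_y-\beta,\qquad 
\mathcal U(y)=\varepsilon y-\kappa y^{1-1/\gamma_1}.
$$
The problem posed in [11, Section 3] for the difference $\mathcal Q$ of the two dual value functions is
$$
\begin{cases}
\partial_t\mathcal Q+\mathfrak L\mathcal Q+\mathcal U\ge0&\text{a.e. in }\{\mathcal Q>-\phi_0y\},\\
\partial_t\mathcal Q+\mathfrak L\mathcal Q+\mathcal U\le0&\text{a.e. in }\{\mathcal Q<\phi_1y\},\\
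-\phi_0y\le\mathcal Q\le\phi_1y,&\mathcal Q(T,\cdot)=0.
\end{cases}\tag{2.1}
$$
A *strong solution* is one in $W^{1,2}_{1,\mathrm{loc}}(\Omega_T)\cap C(\overline{\Omega_T})$. Here $W^{1,2}_p$ means one time derivative and two space derivatives in $L^p$. The derivation of (2.1) plays no role below.

## 3. The Double Obstacle Problem

Set $\tau=T-t$, $x=\ln y$, $v=\mathcal Q/y$ and $\psi_i(\tau)=\phi_i(T-\tau)$. With $a=\theta^2/2$ and $b=\beta-r+a$, define
$$
\mathcal P=\partial_\tau-a\partial_{xx}-b\partial_x+r,\qquad U(x)=\varepsilon-\kappa e^{-x/\gamma_1}.
$$
Note that $U<\varepsilon$ and $U'>0$. On $\mathcal D_T=(0,T)\times\mathbb R$, problem (2.1) becomes
$$
\begin{cases}
\mathcal Pv\le U&\text{a.e. in }\{v>-\psi_0\},\\
\mathcal Pv\ge U&\text{a.e. in }\{v<\psi_1\},\\
-\psi_0\le v\le\psi_1,&v(0,\cdot)=0.
\end{cases}\tag{3.1}
$$

Let $\mathcal E(\tau)=\varepsilon(1-e^{-r\tau})/r$, so that $\mathcal P\mathcal E=\varepsilon$. Assumption 2.2 says that $\psi_1(T)<\mathcal E(T)$ and that $q:=\varepsilon-\mathcal P\psi_1$ is positive on $[0,T]$. Hence
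$$
e^{r\tau}\big(\mathcal E(\tau)-\psi_1(\tau)\big)=\int_0^\tau e^{rs}q(s)\,ds-\psi_1(0)\tag{3.2}
$$
is strictly increasing and has a unique zero $\tau_1\in(0,T)$. We put $t_1=T-\tau_1$.

Fix $k>0$ and then $M>0$ so large that the weights $\omega_0=e^{k\tau-x/\gamma_1}$ and $\omega=e^{k\tau}+\omega_0$ satisfy
$$
\mathcal P\omega_0\ge\omega_0,\qquad \mathcal P\omega\ge\omega,\qquad |U|+|\mathcal P\psi_0|+|\mathcal P\psi_1|\le M\omega .
$$

### 3.1. Existence and uniqueness

For noninteger $l>0$, let $H^{l,l/2}$ be the parabolic Hölder space of [13], of order $l$ in space and $l/2$ in time. We use three facts from the linear theory, with $3<p<\infty$.

**(L1)** [13, Chapter IV, §§3, 10] Let $F$ be continuous on $\overline{\mathcal D_T}$ with $|F|\le C\omega$. Duhamel's formula with the Gaussian kernel gives a solution of $\mathcal Pz=F$, $z(0,\cdot)=0$. Its norm in $W^{1,2}_p((0,T)\times(-R,R))$ is bounded in terms of $C$, $p$, $R$ and the fixed data.

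**(L2)** [13, Chapter II, Lemma 3.3] On a rectangle, the $W^{1,2}_p$ norm of $z$ controls the $H^{l,l/2}$ norms of $z$ and $z_x$ for $0<l<1-3/p$.

**(L3)** [13, Chapter IV, Theorems 9.1 and 5.2] Replace $b$ by a bounded measurable function $B(\tau)$, and consider $\mathcal Pz=F$ on a rectangle with zero initial and lateral data. If $F\in L^p$, there is a solution in $W^{1,2}_p$. If $B,F\in H^{l,l/2}$ and $F$ vanishes near the initial time, there is a solution in $H^{l+2,l/2+1}$.

Every comparison below uses the following form of the maximum principle.

**Lemma 3.1.** *Let $D=(\tau_a,\tau_b)\times J$, where $J$ is a bounded open interval or $\mathbb R$, and allow $b$ to be a bounded measurable function of $\tau$. Suppose that $z\in W^{1,2}_{1,\mathrm{loc}}(D)\cap C(\overline D)$ and $z\le Ce^{C|x|}$ for some $C>0$. If $z\le0$ on the parabolic boundary and $\mathcal Pz\le0$ a.e. in $\{z>0\}$, then $z\le0$ in $\overline D$.*

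*Proof.* Take $m>C$ and $E=e^{(am^2+m\|b\|_\infty)\tau}\cosh mx$, so that $\mathcal PE\ge0$. For $\delta>0$, the function $Z=(z-\delta E)^+$ vanishes near the parabolic boundary and for large $|x|$. Integrating $Z\,\mathcal P(z-\delta E)\le0$ in $x$ gives
$$
\frac12\frac{d}{d\tau}\int Z^2\,dx\le-\int(aZ_x^2+rZ^2)\,dx\le0 .
$$
Thus $Z=0$. Now let $\delta\to0$. ∎

**Lemma 3.2.** *Problem (3.1) has a unique solution $v$ in $W^{1,2}_{1,\mathrm{loc}}(\mathcal D_T)\cap C(\overline{\mathcal D_T})$. It belongs to $W^{1,2}_{p,\mathrm{loc}}(\mathcal D_T)$ for every $p<\infty$, its derivative $v_x$ is continuous, and it is smooth in $\mathcal D_T\cap\{-\psi_0<v<\psi_1\}$. Moreover,*
$$
|v|\le2M\tau\omega.\tag{3.3}
$$

*Proof.* Let $v$ and $\tilde v$ be solutions. Where $v>\tilde v$ we have $v>-\psi_0$ and $\tilde v<\psi_1$, so $\mathcal P(v-\tilde v)\le0$ a.e. there. Lemma 3.1 gives uniqueness.

For existence, consider
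$$
\mathcal Pv_n=U+n(-\psi_0-v_n)^+-n(v_n-\psi_1)^+,\qquad v_n(0,\cdot)=0 .
$$
Since $\mathcal P\omega\ge0$, the solution in (L1) satisfies
$$
\sup_x\frac{|z|}{\omega}(\tau,x)\le\int_0^\tau\sup_x\frac{|F|}{\omega}(s,x)\,ds.\tag{3.4}
$$
The penalty is globally Lipschitz in $v_n$, so Picard iteration yields a solution with $v_n/\omega$ bounded.

Where $z=v_n-\psi_1-M\omega/n$ is positive, $\mathcal Pz\le U-M\omega-\mathcal P\psi_1\le0$. Hence $z\le0$ by Lemma 3.1. The same argument applies to $-\psi_0-v_n-M\omega/n$, and therefore
$$
-\psi_0-M\omega/n\le v_n\le\psi_1+M\omega/n .
$$
It follows that $|\mathcal Pv_n|\le2M\omega$, and (3.4) gives $|v_n|\le2M\tau\omega$.

By (L1) and (L2), a subsequence converges locally uniformly on $\overline{\mathcal D_T}$ and weakly in each $W^{1,2}_{p,\mathrm{loc}}$. The limit $v$ lies between the obstacles, satisfies (3.3), and has a continuous derivative $v_x$. On a compact subset of $\{v>-\psi_0\}$ the first penalty term vanishes for large $n$, so $\mathcal Pv\le U$ a.e. there. Likewise $\mathcal Pv\ge U$ a.e. in $\{v<\psi_1\}$. Strictly between the obstacles $\mathcal Pv=U$, so $v$ is smooth there by interior regularity for the heat equation. ∎

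### 3.2. Comparison with translates

Define
$$
g=\psi_0+\psi_1,\qquad u=\frac{v+\psi_0}{g},\qquad w_i=\psi_i+(-1)^iv,\qquad f_i=\mathcal P\psi_i+(-1)^iU .
$$
Then $0\le u\le1$, and $w_0=gu$ and $w_1=g(1-u)$ are the distances to the two obstacles. By (3.1),
$$
\mathcal Pw_i\le f_i\ \text{ a.e. in }\{w_i>0\},\qquad 
\mathcal Pw_i\ge f_i\ \text{ a.e. in }\{w_i<g\}.\tag{3.5}
$$

**Lemma 3.3.** *Let $K=[\sigma,T]\times[-R,R]$ with $0<\sigma<T$ and $R>0$. There is $\Lambda>0$ such that*
$$
u(\tau,x)\le u(\tau+h,x+s)
$$
*whenever both points lie in $K$ and $s\ge\Lambda|h|$.*

*Proof.* Let $\Lambda\ge4R/\sigma$, and fix $h,s$ with $\Lambda|h|\le s\le2R$. Then $|h|\le\sigma/2$. Write $\hat F(\tau,x)=F(\tau+h,x+s)$, and work on the strip where both $\tau$ and $\tau+h$ lie in $(0,T)$. The constants $A,C,c$ below do not depend on $h$, $s$ or $\Lambda$.

Put $\lambda=g/\hat g$ and
$$
d=g(u-\hat u)=w_0-\lambda\hat w_0 .
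$$
Assumption 2.1 gives
$$
|\lambda-1|+|\lambda'|+|\psi_0-\hat\psi_0|+|\mathcal P\psi_0-\mathcal P\hat\psi_0|\le C|h| .
$$
We also have $|\hat f_0|+\hat w_0+\hat\omega\le C\omega$, because $s\ge0$.

Where $d>0$, we have $u>0$ and $\hat u<1$. Thus (3.5) gives, for a sufficiently large $A$,
$$
\mathcal Pd\le f_0-\lambda\hat f_0-\lambda'\hat w_0\le U-\hat U+A|h|\omega\qquad\text{a.e. in }\{d>0\}.\tag{3.6}
$$
At the initial time of the strip, $\tau$ and $\tau+h$ both lie in $[0,|h|]$. By (3.3), after enlarging $A$,
$$
d=v-\lambda\hat v+\psi_0-\lambda\hat\psi_0\le A|h|\omega\qquad\text{at that time.}\tag{3.7}
$$

Fix $\zeta\in C_c^\infty((\sigma/2,\infty)\times\mathbb R)$, depending only on $K$, with $0\le\zeta\le1$ and $\zeta=1$ on $K$. Set
$$
z=d-A|h|(1-\zeta)\omega .
$$
This function is bounded above, and it is initially nonpositive by (3.7). Since $z\le d$ and $\mathcal P\omega\ge\omega$, (3.6) gives
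$$
\mathcal Pz\le U-\hat U+A|h|\,\mathcal P(\zeta\omega)\qquad\text{a.e. in }\{z>0\}.
$$
Outside the support of $\zeta$, the right side is nonpositive because $U$ is increasing. On the support, $U'>0$ and $s\le2R$ give $\hat U-U\ge cs\ge c\Lambda|h|$ for some $c>0$. So the right side is nonpositive everywhere once $c\Lambda\ge A\sup|\mathcal P(\zeta\omega)|$. Lemma 3.1 yields $z\le0$, and $z=d$ on $K$. ∎

Taking $h=0$ shows that $u$ and $v$ are nondecreasing in $x$. Taking $s=\Lambda|h|$ and letting $h\to0^\pm$ gives $|u_\tau|\le\Lambda u_x$ at interior points of $K$ where $0<u<1$. At such points, therefore,
$$
|\partial_\tau w_i|\le\frac{|g'|}{g}\,w_i+\Lambda v_x,\qquad i=0,1.\tag{3.8}
$$

## 4. Free Boundary Analysis

### 4.1. Location of the free boundaries

For $0<\tau\le T$ define, with values in $[-\infty,\infty]$,
$$
\chi_0(\tau)=\sup\{x:u(\tau,x)=0\},\qquad \chi_1(\tau)=\inf\{x:u(\tau,x)=1\}.
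$$
Since $u$ is continuous and nondecreasing in $x$,
$$
\{v=-\psi_0\}=\{x\le\chi_0(\tau)\},\qquad\{v=\psi_1\}=\{x\ge\chi_1(\tau)\}.\tag{4.1}
$$
The next two lemmas determine when these thresholds are finite.

**Lemma 4.1.** *We have $\chi_0<\infty$ on $(0,T]$ and $\chi_1=\infty$ on $(0,\tau_1]$.*

*Proof.* Where $z=-\kappa\omega_0-v$ is positive, $v<\psi_1$, so $\mathcal Pz\le-\kappa\omega_0-U\le0$. Lemma 3.1 gives $v\ge-\kappa\omega_0$. This lower bound exceeds $-\psi_0$ for large $x$, which proves the first claim.

Next let $\zeta\in C_c^\infty((0,\infty)\times\mathbb R)$ with $0\le\zeta\le1$. Since $U<\varepsilon$, there is $\delta\in(0,\min\psi_0)$ with $\delta\mathcal P\zeta\le\varepsilon-U$. Where $z=v-\mathcal E+\delta\zeta$ is positive, $v>-\psi_0$, so $\mathcal Pz\le U-\varepsilon+\delta\mathcal P\zeta\le0$. Thus $v\le\mathcal E-\delta\zeta$. As $\zeta$ is arbitrary, $v<\mathcal E$ for $\tau>0$. The second claim follows because $\mathcal E\le\psi_1$ on $[0,\tau_1]$. ∎

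**Lemma 4.2.** *We have $\chi_0>-\infty$ on $(0,T]$ and $\chi_1<\infty$ on $(\tau_1,T]$.*

*Proof.* Fix $i$ and a time $\tau_0$ in the corresponding interval. We first find a nonnegative $\varphi\in C^1([0,\tau_0])$, a half-line $J$ and $\delta>0$ such that
$$
\varphi(0)=\psi_i(0),\qquad\varphi(\tau_0)=0,\qquad f_i-\mathcal P\varphi\le-\delta\ \text{ on }[0,\tau_0]\times J .
$$
For $i=0$ a linear $\varphi$ works, since $f_0\to-\infty$ uniformly as $x\to-\infty$. For $i=1$ take
$$
\varphi(\tau)=\mu\int_\tau^{\tau_0}e^{r(s-\tau)}q(s)\,ds,
$$
with $\mu$ chosen so that $\varphi(0)=\psi_1(0)$. By (3.2) and $\tau_0>\tau_1$, we have $0<\mu<1$. Then $f_1-\mathcal P\varphi=-(1-\mu)q+\kappa e^{-x/\gamma_1}$, which is uniformly negative for large $x$.

Now choose $R$ so large that $\|g\|_\infty(2a/R^2+2|b|/R)\le\delta$, and choose $x_0$ with $(x_0-R,x_0+R)\subset J$. On $(0,\tau_0)\times(x_0-R,x_0+R)$ consider
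$$
z=w_i-\varphi-\|g\|_\infty\frac{(x-x_0)^2}{R^2}.
$$
It is nonpositive on the parabolic boundary. Where it is positive, $w_i>0$, so $\mathcal Pz\le0$ by (3.5). Lemma 3.1 gives $z(\tau_0,x_0)\le0$, that is, $w_i(\tau_0,x_0)=0$. ∎

The sets in (4.1) are disjoint. Hence $\chi_0$ is finite on $I_0:=(0,T)$, and $\chi_0<\chi_1<\infty$ on $I_1:=(\tau_1,T)$. For every $x$ we have $u(0,x)>0$ and $u(\tau_1,x)<1$, so the continuity of $u$ gives
$$
\lim_{\tau\downarrow0}\chi_0(\tau)=-\infty,\qquad\lim_{\tau\downarrow\tau_1}\chi_1(\tau)=\infty.\tag{4.2}
$$

### 4.2. Regularity of the free boundaries

**Theorem 4.3 (Lipschitz continuity).** *For $i=0,1$, the function $\chi_i$ is locally Lipschitz on $I_i$.*

*Proof.* Given $\tau_0\in I_i$, choose $\sigma\in(0,\tau_0)$ and $R>|\chi_i(\tau_0)|$, and take $\Lambda$ from Lemma 3.3. Let $\bar\chi=\max\{-R,\min\{\chi_i,R\}\}$.

Suppose that $\bar\chi(\tau')>\bar\chi(\tau)+\Lambda|\tau'-\tau|$ for some $\tau,\tau'\in[\sigma,T]$. Pick $x>\bar\chi(\tau)$ such that $x':=x+\Lambda|\tau'-\tau|<\bar\chi(\tau')$. Then $x,x'\in(-R,R)$, $x>\chi_i(\tau)$ and $x'<\chi_i(\tau')$. For either value of $i$, (4.1) gives $u(\tau,x)>u(\tau',x')$, contradicting Lemma 3.3.

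So $\bar\chi$ is Lipschitz on $[\sigma,T]$. Since $|\bar\chi(\tau_0)|<R$, it agrees with $\chi_i$ near $\tau_0$. ∎

For higher regularity we record the local form of (L3). Let $I$ be an open interval and $N=I\times[0,\rho)$, with coordinates $(\tau,\xi)$. Write $H^l$ for the functions that belong to $H^{l,l/2}$ on every compact rectangle in $N$. This space is an algebra, and it contains $C^{l/2}_{\mathrm{loc}}(I)$. Its traces on $\xi=0$ lie in $C^{l/2}_{\mathrm{loc}}(I)$.

**Lemma 4.4.** *Let $\widetilde{\mathcal P}=\partial_\tau-a\partial_{\xi\xi}-B(\tau)\partial_\xi+r$ with $B$ bounded. Suppose that $z\in C(N)$ vanishes on $\xi=0$, belongs to $W^{1,2}_{\infty,\mathrm{loc}}$ for $\xi>0$, and satisfies $\widetilde{\mathcal P}z=G$ with $G$ bounded.*

*(a) For every $l\in(0,1)$, we have $z,z_\xi\in H^l$.*

*(b) If $B,G\in H^l$ for a noninteger $l>0$, then $z,z_\xi\in H^{l+1}$.*

*Proof.* Let $\eta$ be a smooth cutoff with compact support in $N$ that is independent of $\xi$ near $\xi=0$. Then
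$$
\widetilde{\mathcal P}(\eta z)=\eta G+(\eta_\tau-a\eta_{\xi\xi}-B\eta_\xi)z-2a\eta_\xi z_\xi
$$
is bounded. By Lemma 3.1, $\eta z$ coincides with the solution provided by (L3), and (L2) gives (a).

If $z,z_\xi,B,G\in H^m$, the right side lies in $H^m$. Then (L3) gives $z\in H^{m+2}$, so $z,z_\xi\in H^{m+1}$. Starting from $m=l-\lfloor l\rfloor$ and iterating proves (b). ∎

**Theorem 4.5 (Smoothness).** *For $i=0,1$ and every $\alpha\in(0,1/2)$, we have $\chi_i\in C^{1,\alpha}_{\mathrm{loc}}(I_i)$. If $\psi_i\in C^\infty(I_i)$, then $\chi_i\in C^\infty(I_i)$.*

*Proof.* Put $\nu=(-1)^i$ and drop the index from $\chi_i,\psi_i,w_i,f_i$. Let $I=(\tau_a,\tau_b)\Subset I_i$. By continuity, there is $\rho>0$ such that $0<u(\tau,\chi(\tau)+\nu\xi)<1$ for $\tau\in I$ and $0<\xi<\rho$. For these $(\tau,\xi)$ define
$$
X(\tau,\xi)=v_x(\tau,\chi(\tau)+\nu\xi),\qquad Y(\tau,\xi)=w_\tau(\tau,\chi(\tau)+\nu\xi).
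$$

*Step 1: two Dirichlet problems.* The continuous function $v_x$ vanishes at contact points, because $v(\tau,\cdot)$ has an extremum there. So $X$ extends continuously by zero to $\xi=0$. By (3.8), the same is true of $Y$.

Between the obstacles $v$ is smooth, and $\chi$ and $\psi'$ are Lipschitz on $I$. Thus $X,Y\in W^{1,2}_{\infty,\mathrm{loc}}$ for $\xi>0$. Differentiating $\mathcal Pv=U$ gives, with $B=\nu(b+\chi')$,
$$
\widetilde{\mathcal P}X=U'(\chi+\nu\xi),\qquad\widetilde{\mathcal P}Y=\psi''+r\psi'.\tag{4.3}
$$
By Lemma 4.4(a), $X_\xi,Y_\xi\in H^l$ for all $l\in(0,1)$.

*Step 2: nondegeneracy.* The function $\Phi=\delta(\tau-\tau_a)\xi(\rho-\xi)$ vanishes on the parabolic boundary of $I\times(0,\rho)$, where $X\ge0$. Since $U'>0$, we have $\widetilde{\mathcal P}\Phi\le\widetilde{\mathcal P}X$ for small $\delta>0$. Lemma 3.1 gives $X\ge\Phi$, so $X_\xi(\cdot,0)>0$ on $I$.

The equation $\mathcal Pw=f$ reads $Y-aX_\xi-\nu bX+rw=f$. Letting $\xi\to0$ gives
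$$
f(\tau,\chi(\tau))=-aX_\xi(\tau,0)<0.\tag{4.4}
$$

*Step 3: the Stefan condition.* For $\xi>0$, the chain rule gives $X_\tau=Y_\xi+\nu\chi'X_\xi$ for a.e. $\tau$. Integrate over any compact subinterval of $I$ and let $\xi\to0$. Since $X(\cdot,0)=0$, we obtain $Y_\xi+\nu\chi'X_\xi=0$ a.e. on $\xi=0$. By (4.4),
$$
\chi'(\tau)=\frac{\nu a\,Y_\xi(\tau,0)}{f(\tau,\chi(\tau))}\qquad\text{for a.e. }\tau\in I.\tag{4.5}
$$
The right side belongs to $C^{l/2}_{\mathrm{loc}}(I)$ for every $l\in(0,1)$. As $\chi$ is Lipschitz, this proves the first assertion.

*Step 4: iteration.* Let $\psi$ be smooth, and suppose that $\chi'\in C^{l/2}_{\mathrm{loc}}(I)$ for a noninteger $l>0$. Then $B\in H^l$, so (4.3) and Lemma 4.4(b) give $Y_\xi\in H^{l+1}$. The denominator in (4.5) belongs to $C^{l/2+1}_{\mathrm{loc}}(I)$ and does not vanish. Hence $\chi'\in C^{(l+1)/2}_{\mathrm{loc}}(I)$. By induction, $\chi$ is smooth. ∎

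**Remark.** The smoothness of the cost cannot be omitted from the second assertion. If $\chi$ is smooth on $I$, Lemma 4.4(b) shows that $X_\xi(\cdot,0)$ is smooth. By (4.4), so is $\psi'+r\psi=-aX_\xi(\cdot,0)-\nu U(\chi)$, and hence so is $\psi$. Thus [11, Theorem 5.8(b)] must be read with the smoothness hypothesis of [11, Theorem 5.7].

We now return to the original variables.

**Theorem 4.6.** *Under Assumptions 2.1 and 2.2, the following hold.*

*(a) Problem (2.1) has a unique strong solution $\mathcal Q$. It belongs to $W^{1,2}_{p,\mathrm{loc}}(\Omega_T)\cap C(\overline{\Omega_T})$ for all $1\le p<\infty$.*

*(b) There are functions $S_0:(0,T)\to(0,\infty)$ and $S_1:(0,t_1)\to(0,\infty)$ such that, in $\Omega_T$,*
$$
\{\mathcal Q=-\phi_0y\}=\{y\le S_0(t)\},\qquad\{\mathcal Q=\phi_1y\}=\{t<t_1,\ y\ge S_1(t)\}.
$$
*Moreover, $S_0<S_1$ on $(0,t_1)$, $S_0(T-)=0$ and $S_1(t_1-)=\infty$.*

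*(c) Both functions are locally Lipschitz, and indeed locally $C^{1,\alpha}$ for every $\alpha\in(0,1/2)$. Their graphs are the two free boundaries.*

*(d) If $\phi_0,\phi_1\in C^\infty((0,T))$, then $S_0\in C^\infty((0,T))$ and $S_1\in C^\infty((0,t_1))$.*

*Proof.* Set $\mathcal Q(t,y)=y\,v(T-t,\ln y)$ and $S_i(t)=e^{\chi_i(T-t)}$. Since $v$ is bounded, $\mathcal Q$ extends continuously by zero to $y=0$. Part (a) is then Lemma 3.2, and part (b) is the content of Section 4.1. Parts (c) and (d) follow from (b) and Theorems 4.3 and 4.5. ∎

## 5. Optimal Strategies

In the model, an agent in job $0$ switches when the dual state falls to $S_0(t)$. An agent in job $1$ switches when it rises to $S_1(t)$, which is possible only before $t_1$. The corresponding consumption and portfolio rules are stated in [11, Section 6], where the proof is omitted in favor of a reference to the verification argument of [18, Section 5]. Theorem 4.6 supplies the free boundary result used there. The verification step is a separate matter, and we do not reprove it.

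## References

[1] E. Bayraktar and H. Xing, *Analysis of the optimal exercise boundary of American options for jump diffusions*, SIAM J. Math. Anal., 41 (2009), pp. 825–860.

[2] H. Berestycki and L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat., 22 (1991), pp. 1–37.

[3] A. Blanchet, J. Dolbeault, and R. Monneau, *On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients*, J. Math. Pures Appl., 85 (2006), pp. 371–414.

[4] H. Brezis and A. Friedman, *Estimates on the support of solutions of parabolic variational inequalities*, Illinois J. Math., 20 (1976), pp. 82–97.

[5] M. Dai and F. Yi, *Finite horizon optimal investment with transaction costs: a parabolic double obstacle problem*, J. Differential Equations, 246 (2009), pp. 1445–1469.

[6] T. De Angelis and D. Lamberton, *A probabilistic approach to continuous differentiability of optimal stopping boundaries*, arXiv:2405.16636.

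[7] T. De Angelis and G. Stabile, *On Lipschitz continuous optimal stopping boundaries*, SIAM J. Control Optim., 57 (2019), pp. 402–436.

[8] G. Ha and J. Jeon, *Consumption and investment with multiple job-switching opportunities*, arXiv:2611.00900, 2026.

[9] G. Ha and J. Jeon, *Finite-horizon optimal consumption and investment with costly income adjustment*, arXiv:2611.03076, 2026.

[10] G. Ha, J. Jeon, and T. Kim, *Consumption and investment when welfare floors change over time*, arXiv:2610.09263, 2026.

[11] G. Ha, J. Jeon, and J. Ok, *Finite-horizon optimal consumption and investment with time-varying job-switching costs*, arXiv:2603.08050, 2026.

[12] T. Kukuljan, *Higher order parabolic boundary Harnack inequality in $C^1$ and $C^{k,\alpha}$ domains*, Discrete Contin. Dyn. Syst., 42 (2022), pp. 2667–2698.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

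[14] A. Petrosyan, H. Shahgholian, and N. Uraltseva, *Regularity of Free Boundaries in Obstacle-Type Problems*, American Mathematical Society, 2012.

[15] D. G. Schaeffer, *A new proof of the infinite differentiability of the free boundary in the Stefan problem*, J. Differential Equations, 20 (1976), pp. 266–269.

[16] G. Shim and Y. H. Shin, *An optimal job, consumption/leisure, and investment policy*, Oper. Res. Lett., 42 (2014), pp. 145–149.

[17] C. Torres-Latorre, *Parabolic boundary Harnack inequalities with right-hand side*, Arch. Ration. Mech. Anal., 248 (2024), article 73.

[18] Z. Yang and J. Jeon, *A problem of finite-horizon optimal switching and stochastic control for utility maximisation*, Finance Stoch., 30 (2026), pp. 59–118.
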